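\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bz}{\beta^{(0)}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\risk}{\mathfrak{R}}

\begin{document}

\title{Minimax Rates For The Oracles Of\\ Residual Importance Weighted Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual importance weighted transfer learning (RIW-TL) estimates an $s$-sparse regression vector in $\R^p$ with squared error $O_p\{s\log p/(n_0+m)\}$, once an oracle says which source observations to keep and how to weight them. Here $n_0$ is the target sample size and $m$ is the order of the number kept. We determine how far this rate can be improved. We assume well-conditioned Gaussian designs, standard Gaussian errors, a restricted eigenvalue condition and mild size conditions. The sources may have dense coefficients, lie at distance at least one from the target, and have between $2$ and $p/2$ observations each. Given the same oracle, the minimax squared error is of order $\min\{s\log p/n_0,(s\log p/m)^4\}$. The exponent $4$ becomes $2$ if the weights are withheld, and also for the oracle of the uniform variant of RIW-TL. A linear program attains these rates. The original rate is minimax for a more modest oracle, which never sees a response and gives one bit per observation saying whether the two regression functions are close there. If each bit is correct with probability $(1+\gamma)/2$, the minimax rate is $s\log p/(n_0+\gamma^2m)$, and it is attained in polynomial time. An example shows that without the restricted eigenvalue condition the original rate can fail for every estimator.
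\end{abstract}

\section{Introduction}
Transfer learning methods are often compared through their oracle versions, in which some unknown feature of the sources is given to the statistician. Such a comparison depends both on the method and on what its oracle discloses. This paper measures the second ingredient for oracles that act on individual observations.

We observe $K+1$ independent samples from the linear models
\begin{equation}\label{model}
y_i^{(k)}=(x_i^{(k)})^\top\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,\quad k=0,\dots,K,
\end{equation}
where $x_i^{(k)}\sim N(0,\Sigma^{(k)})$ in $\R^p$ and $\epsilon_i^{(k)}\sim N(0,1)$ are all independent. Sample $0$ is the target and the others are sources. The aim is to estimate $\bz$, which has at most $s$ nonzero entries. With
\[
L=s\log p,
\]
the LASSO on the target has squared error of order $L/n_0$. The contrast and the distance of source $k$ are
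\[
\delta^{(k)}=\beta^{(k)}-\bz,\qquad d_k=\{(\delta^{(k)})^\top\Sigma^{(k)}\delta^{(k)}\}^{1/2}.
\]
We study distant sources, $d_k\ge1$, for which the guarantee of Trans-Lasso \citep{LCL} does not improve on $L/n_0$.

\subsection{Residual importance weighting}
\citet{ZZL} proposed RIW-TL to make use even of such sources. For an observation from source $k$, with superscripts dropped, write
\[
\eta_i=x_i^\top\delta^{(k)},\qquad r_i=y_i-x_i^\top\bz=\eta_i+\epsilon_i .
\]
Fix $A,M>0$ and let $\varphi$ be the standard normal density. Under \eqref{model}, their selection sets and weights are
\begin{equation}\label{riw}
\mathcal I_k=\{i:|r_i|\le A,\ |\eta_i|\le M\},\qquad \omega_i=\varphi(r_i)/\varphi(\epsilon_i).
\end{equation}
Their variant RIW-TL-U uses, for a known $T\ge A+M$,
\begin{equation}\label{riwu}
\mathcal I'_k=\{i:|\epsilon_i|\le A,\ |\eta_i|\le M\},\qquad \omega'_i=1/\{2T\varphi(\epsilon_i)\}.
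\end{equation}
In both cases the expected number of selected observations is of order $m\asymp\sum_{k\ge1}n_k/d_k$.

Under a restricted eigenvalue condition, their Theorem 1 bounds the squared error of the weighted LASSO based on \eqref{riw} by $O_p\{L/(n_0+m)\}$. It does not need sparse sources. For \eqref{riwu}, their Theorem 3 has a further term, of order at least $sh_{\rm ave}^2$, where $h_{\rm ave}$ is an average of the $\|\delta^{(k)}\|_1$. The first bound is what $m$ extra target observations would give, so it looks final. However, the sets and weights are computed from $\bz$ and carry information of their own. This leads to our question:
\begin{center}
\it How accurately can $\bz$ be estimated from what these oracles disclose?
\end{center}

\subsection{Oracles as statistical experiments}
We add one of the following to the data.
\begin{enumerate}
\item[(W)] The sets $\mathcal I_k$ and the weights $\omega_i$ of their members. This is the oracle of RIW-TL.
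\item[(U)] The sets $\mathcal I'_k$ and the weights $\omega'_i$ of their members. This is the oracle of RIW-TL-U.
\item[(S)] The sets $\mathcal I_k$ alone.
\item[(F)] A flag $B_i\in\{0,1\}$ for every source observation. Given the data the flags are independent, and
\begin{equation}\label{flag}
\Pb(B_i=1\mid\text{data})=(1-\gamma)/2+\gamma\,\I(|\eta_i|\le M),\qquad 0<\gamma\le1 .
\end{equation}
\end{enumerate}
Oracle (F) is the direct analogue, for single observations, of knowing which sources are informative. It uses the covariate constraint shared by \eqref{riw} and \eqref{riwu}, ignores the responses, and is wrong with probability $(1-\gamma)/2$.

\vspace{2mm}
\noindent\textbf{Difference between the oracles.}
Table \ref{tab} lists the minimax rates. The weighted LASSO bound, the selection sets and the weights correspond to the first, second and fourth powers of the same ratio $L/m$.

\begin{table}[h]
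\centering
\caption{Squared $\ell_2$ errors for distant sources. The last column holds under Conditions 1--3 of Section \ref{sec:lower} and $n_k\le p/2$ for $k\ge1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
\bf Oracle & \bf Bound of \citet{ZZL} & \bf Minimax rate\\
\midrule
None & -- & $L/n_0$\\
(F) flags & -- & $L/(n_0+\gamma^2m)$\\
(S) selection sets & -- & $(L/n_0)\wedge(L/m)^2$\\
(U) RIW-TL-U & at least $L/(n_0+m)+sh_{\rm ave}^2$ & $(L/n_0)\wedge(L/m)^2$\\
(W) RIW-TL & $L/(n_0+m)$ & $(L/n_0)\wedge(L/m)^4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Under the assumptions of Table \ref{tab}, we prove upper and lower bounds that match up to constants. The constants do not depend on $K$, on the distances or on the unknown covariances within a fixed spectral range. All the estimators run in polynomial time.

The first conclusion is that the oracle bounds of RIW-TL and RIW-TL-U are far from optimal for their own oracles. For example, if $s$ is fixed and $m\asymp n_0^{1/2}$, the RIW-TL bound has the order of the LASSO rate, while the minimax error is $n_0^{-2}$ up to logarithms. A rate obtained with these weights is therefore not evidence about what the sources themselves contain.

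The second conclusion supports the idea behind RIW-TL. A distant source is worth $\gamma^2n_k/d_k$ target observations when only noisy flags are available. This holds with as few as two observations per source, so the source coefficients need not be estimable. Under a stronger eigenvalue condition, it also holds for a class of unknown, source-specific flagging rules.

Finally, we give an example with one source in which the eigenvalue condition is dropped and no estimator attains $L/(n_0+m)$, even with oracle (W).

\subsection{Literature review}
Minimax results for transfer without observation-level oracles include those of \citet{LCL}, \citet{He} and \citet{CM}. RIW-TL has been extended to quantile regression by \citet{XWX}, whose oracle rate is again $L/(n_0+m)$, and a related method for unequal feature sets is studied by \citet{ZHZ}. We know of no earlier lower bound for an experiment that includes the sets, weights or flags above.

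Fast rates caused by singular densities are classical \citep{IH}, as is linear programming for regression with one-sided errors \citep{Smith}. \citet{YN} analyze a sparse version for uniform errors. We borrow from this literature the idea that nearly active constraints control the error. Here the errors are Gaussian and the singularities are created by the oracle. Moreover, the slack of each constraint depends on the predictors through a nuisance vector that cannot be estimated.

Our use of flags is related in spirit to identification through heteroskedasticity \citep{Rigobon,Lewbel}. Its main tool is the identity of \citet{Stein}. The algorithm uses soft thresholding with geometrically decreasing penalties, as in \citet{XZ}.

\subsection{Organization of the paper and notations}
Section \ref{sec:lower} states the minimax rates and explains the lower bounds. Sections \ref{sec:lp} and \ref{sec:flag} construct the estimators, and Section \ref{sec:disc} discusses limitations. All proofs are in the supplements.

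\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b$ for a minimum and $a_+$ for a positive part. Total variation, Kullback--Leibler divergence and mutual information are $\TV$, $\KL$ and $I(\cdot\,;\cdot)$. The numbers $A,M>0$, $\Lambda\ge1$ and $\kappa\in(0,1/2]$ are fixed. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four numbers. Unnumbered constants may change between occurrences.

\section{The Information In The Oracles}\label{sec:lower}
Given numbers $D_k\ge1$, define
\[
m=\sum_{k=1}^K\frac{n_k}{D_k},\qquad \pi_k=\frac{n_k}{mD_k},\qquad
\cC=\{v\in\R^p:\|v\|_1\le4\sqrt s\,\|v\|\}.
\]
We use the following conditions.
\begin{enumerate}[]
\item\textbf{Condition 1.} The vector $\bz$ has at most $s$ nonzero entries, the eigenvalues of every $\Sigma^{(k)}$ lie in $[1/\Lambda,\Lambda]$, and $D_k\le d_k\le3D_k$ for $k\ge1$.
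\item\textbf{Condition 2.} For all $v\in\cC$,
\[
\sum_{k=1}^K\pi_k\,\E\big\{(v^\top x^{(k)})^2\,\big|\,|\eta^{(k)}|\le M\big\}\ge\kappa\|v\|^2 .
\]
\item\textbf{Condition 3.} For a sufficiently large constant $C_0$, we have $p\ge C_0$, $1\le s\le\sqrt p$ and $n_0\ge C_0s\log^2p$. Also $n_k\ge2$ and $\sum_{k\ge1}n_k\le p^{\Lambda}$.
\end{enumerate}

Condition 2 is a population counterpart of the restricted eigenvalue condition that \citet{ZZL} place on the selected design, with a somewhat larger cone. If the $D_k$ are bounded, it follows from Condition 1 with $\kappa$ depending on their bound. For large distances it requires that the contrasts are not concentrated along one nearly sparse direction.

Let $\Theta$ be the set of parameters $(\beta^{(k)},\Sigma^{(k)})_{k=0}^K$ satisfying Conditions 1 and 2. For an oracle ${\rm O}$, define
\[
\risk_{\rm O}=\inf\Big\{\rho>0:\ \inf_{\hat\beta}\sup_{\Theta}\Pb(\|\hat\beta-\bz\|^2>\rho)\le0.1\Big\},
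\]
where $\hat\beta$ may use the data, the output of ${\rm O}$, and the numbers defining the class and the oracle.

\begin{theorem}[Minimax rates]\label{thm:main}
Suppose that Condition 3 holds and $n_k\le p/2$ for all $k\ge1$. Then $\risk_{\rm None}\asymp L/n_0$, and
\[
\risk_{\rm F}\asymp\frac{L}{n_0+\gamma^2m},\qquad
\risk_{\rm S}\asymp\risk_{\rm U}\asymp\frac L{n_0}\wedge\Big(\frac Lm\Big)^2,\qquad
\risk_{\rm W}\asymp\frac L{n_0}\wedge\Big(\frac Lm\Big)^4 .
\]
The lower bounds hold even if all $\Sigma^{(k)}$ are known to be the identity.
\end{theorem}

\subsection{The information in one observation}
For the lower bounds we draw dense Gaussian source coefficients independently of $\bz$. After suitable conditioning, each source observation is then an independent instance of the following experiment. For independent $G\sim N(\zeta,\tau^2)$ and $\epsilon\sim N(0,1)$, set
\[
Y=G+\epsilon,\qquad \eta=G-z,\qquad r=Y-z .
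\]
Here $z$ stands for $x^\top\bz$. Let $P_z$ be the joint law of $Y$ and the oracle's output, and let $f_G$ be the density of $G$.

\begin{lemma}\label{lem:mod}
Let $\tau\ge1/4$ and $\zeta,z,z'\in\R$.
\begin{enumerate}[$(i)$]
\item For {\rm(F)}, $\KL(P_z\|P_0)\le C\gamma^2z^2/\tau$.
\item For {\rm(S)} and {\rm(U)}, $\TV(P_z,P_{z'})\le C|z-z'|/\tau$.
\item For {\rm(W)}, $\TV(P_z,P_{z'})\le C|z-z'|^{1/2}/\tau$. If $|z-z'|\le1$, the factor $1/\tau$ may be replaced by $\bar f=\sup_{|u-z|\le M+1}f_G(u)$.
\end{enumerate}
\end{lemma}

From now on, $\alpha=1$ for (S) and (U), and $\alpha=1/2$ for (W). In these cases the pairwise divergences are infinite, so the usual form of Fano's method does not apply. The next lemma replaces it without a logarithmic loss.

\begin{lemma}\label{lem:info}
Let $\alpha\in[1/2,1]$ and suppose that $\TV(P_z,P_{z'})\le H|z-z'|^\alpha$ for all $z,z'$. If $Z$ takes finitely many values and $O$ has law $P_Z$ given $Z$, then
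\[
I(Z;O)\le CHt^\alpha(1+\E Z^2/t^2)\qquad\text{for every }t>0 .
\]
\end{lemma}

Thus the sources carry information of order at most $mt^\alpha$ about perturbations of size $t$. Comparing this with the entropy $L$ gives the exponent $2/\alpha$.

\subsection{The role of Condition 2}
Selection confines $x^\top\delta^{(k)}$ to $[-M,M]$. It therefore removes most of the variation of the design along a long contrast, and the weights cannot make up for this.

\begin{proposition}\label{prop:needle}
Let $K=1$ and $n_1\le p/2$, and assume Condition 3. For every estimator using oracle {\rm(W)}, there is a parameter satisfying Condition 1 for which
\[
\Pb\Big\{\|\hat\beta-\bz\|^2\ge c\Big(\frac1{n_0}\wedge\frac{D_1^6}{n_1^4}\Big)\Big\}\ge0.4 .
\]
\end{proposition}

Take $s=1$, $n_1=\lfloor p/2\rfloor$, $D_1=n_1^{2/3}$ and $n_0\asymp p^{1/4}$. The lower bound has order $p^{-1/4}$, whereas $L/(n_0+m)\asymp p^{-1/3}\log p$. Hence the entry for distant sources in Table 1 of \citet{ZZL} cannot be attained by any method from the size of the contrast alone. This does not contradict their Theorem 1, which assumes a restricted eigenvalue condition.

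\section{Estimation With Known Sets And Weights}\label{sec:lp}
Let $\tilde\beta$ be the target LASSO with penalty of order $\sqrt{\log p/n_0}$, and let $\tilde r_i=y_i-x_i^\top\tilde\beta$. Let $\mathcal J$ collect the selected observations from all sources, and put $c_*=(A\wedge M)/4$.

Each oracle gives a lower bound $\ell_i$ on the unknown residual $r_i$. Under (U), the weight determines $|\epsilon_i|$. Under (W), we have $-2\log\omega_i=r_i^2-\epsilon_i^2\le r_i^2$, and the LASSO is used to find residuals that are positive. For $i\in\mathcal J$, define
\[
\begin{array}{lll}
\text{(S)}&\ell_i=-A,&\varsigma=1;\\[2pt]
\text{(U)}&\ell_i=-M-|\epsilon_i|,&\varsigma=-1;\\[2pt]
\text{(W)}&\ell_i=(-2\log\omega_i)_+^{1/2}\text{ if }\tilde r_i\ge c_*,\text{ and }\ell_i=-\infty\text{ otherwise},\quad&\varsigma=1.
\end{array}
\]
The estimator solves the linear program
\begin{equation}\label{lp}
\min_{b\in\R^p}\ \frac{\varsigma}{m}\sum_{i\in\mathcal J}\tilde r_i(y_i-x_i^\top b)+\lambda\|b\|_1
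\quad\text{subject to}\quad y_i-x_i^\top b\ge\ell_i\quad(i\in\mathcal J).
\end{equation}

\begin{theorem}[Convergence rate of the linear program]\label{thm:lp}
Assume Conditions 1--3. There are constants $c_1,C_1$ such that, if $\lambda=c_1/\sqrt s$ and $m\ge C_1L$, the following holds with probability at least $0.9$. Program \eqref{lp} has a solution, and every solution satisfies
\[
\|\hat\beta-\bz\|^2\le C(L/m)^{2/\alpha}.
\]
\end{theorem}

The fourth power has a simple origin. Under (W) the slack $r_i-\ell_i$ is of order $\epsilon_i^2$. Among $m$ selected observations, about $L$ have $|\epsilon_i|\lesssim L/m$. Their constraints determine $\bz$ to within $(L/m)^2$ in Euclidean norm.

The linear term in \eqref{lp} is needed because these nearly active constraints resist a move along a contrast in only one direction. The sign $\varsigma$ makes the objective resist the opposite move.

\section{An Alternative Oracle}\label{sec:flag}
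Flags give no hard constraints on the residuals. Least squares on the flagged observations does not work either, since selecting on $x$ leaves the regression coefficient equal to $\beta^{(k)}$. We instead construct an unbiased estimating equation from pairs.

\subsection{An estimating equation from pairs}
Take two observations from the same source. For a candidate $b$, let $e_j=y_j-x_j^\top b$, $j=1,2$. With
\[
h(u)=\frac u{1+u^2},\qquad \psi(u)=(4u^2-M^2-2)\exp(-u^2/2),
\]
define
\begin{equation}\label{U}
U(b)=B_1\big[x_1\{\psi'(e_1)e_2h(e_2)-e_1\psi(e_1)h'(e_2)\}+x_2\psi(e_1)h(e_2)\big].
\end{equation}
Gaussian integration by parts turns $\E U(b)$ into a moment on the boundary $|\eta|=M$, and $\psi$ is chosen so that this moment vanishes at $b=\bz$. The second observation supplies the unknown covariances in the integration by parts.

A sharp and known threshold is not essential. Consider also the following assumption.
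\begin{enumerate}[]
\item\textbf{Condition 4.} In place of \eqref{flag}, $\Pb(B_i=1\mid\text{data})=q_k(|\eta_i|)$ in source $k$. The functions $q_k$ are unknown and nonincreasing, with
\[
\gamma/\Lambda\le q_k(M/2)-q_k(2M)\le q_k(0)-q_k(\infty)\le\gamma .
\]
Moreover, $\sum_{k=1}^K\pi_k\var(v^\top x^{(k)}\mid\eta^{(k)})\ge\kappa\|v\|^2$ for all $v\in\cC$.
\end{enumerate}
The last requirement strengthens Condition 2. In this case we put $\chi(u)=u\exp(-u^2/2)$ and use
\begin{equation}\label{Ustar}
U(b)=B_1\big[x_1\chi(e_1)\{e_2h(e_2)-h'(e_2)\}-x_2h(e_2)\{e_1\chi(e_1)-\chi'(e_1)\}\big].
\end{equation}

\begin{proposition}\label{prop:stein}
Assume Condition 1, and let $\Delta=b-\bz$ satisfy $\sqrt\Lambda\|\Delta\|\le1/2$. For a pair from source $k$,
\[
\|\E U(b)+\vartheta_kV_k\Delta\|\le C\gamma\|\Delta\|^2/D_k
\qquad\text{with a scalar }\vartheta_k=\vartheta_k(b)\asymp\gamma/D_k .
\]
Here $V_k=\E(xx^\top\mid\eta=M)$ for \eqref{U} under \eqref{flag}, and $V_k=\cov(x\mid\eta)$ for \eqref{Ustar} under Condition 4.
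\end{proposition}

In particular $\E U(\bz)=0$, whatever the contrast and the covariance of the source.

\subsection{The estimator and its properties}
Let $c_2,\varepsilon,R_0$ be small constants and $C_2$ a large one. They are chosen in the proof.
\begin{enumerate}[{\it Step} 1:]
\item For $j\ge0$ set
\[
R_j=R_0(1-\varepsilon/2)^j,\qquad\lambda_j=\frac{\varepsilon R_j}{\sqrt s},\qquad
\varpi_j=\frac{C_2L}{\gamma^2mR_j^2}.
\]
Let $j_*\ge0$ be the largest integer with $\sum_{j<j_*}\varpi_j\le1$.
\item Form $\lfloor n_k/2\rfloor$ disjoint pairs in each source. Independently assign each pair to batch $j<j_*$ with probability $\varpi_j$, and discard it with the remaining probability.
\item Start at $b_0=\tilde\beta$. With $\mathrm{soft}_\lambda$ denoting coordinatewise soft thresholding, compute
\[
b_{j+1}=\mathrm{soft}_{\lambda_j}\Big(b_j+\frac{c_2}{\gamma m\varpi_j}\sum_{\text{batch }j}U(b_j)\Big),\qquad j<j_*,
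\]
and return $\hat\beta=b_{j_*}$.
\end{enumerate}

\begin{theorem}[Convergence rate with flags]\label{thm:flag}
Assume Conditions 1--3. Use \eqref{U} if the flags follow \eqref{flag}, or \eqref{Ustar} if Condition 4 holds. Then, with probability at least $0.9$,
\[
\|\hat\beta-\bz\|^2\le CL/(\gamma^2m).
\]
Using $\tilde\beta$ instead when $\gamma^2m<n_0$ gives the rate $L/(n_0+\gamma^2m)$. If $n_k\le p/2$ for $k\ge1$, this rate is also minimax over the class defined by Conditions 1 and 4.
\end{theorem}

The upper bounds in Theorems \ref{thm:lp} and \ref{thm:flag} do not need $n_k\le p/2$.

\section{Discussion}\label{sec:disc}
In the setting of Theorem \ref{thm:main}, the ratio $L/m$ in the oracle RIW-TL bound can be raised to the fourth power and no further. The sample size $\sum_kn_k/d_k$ found by \citet{ZZL} nevertheless has a minimax meaning: up to constants, it is the value of knowing which observations are transferable.

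Our results concern oracle experiments, and we make no claim about the finite-sample behaviour of cross-fitted RIW-TL. The estimating equations use Gaussian designs and a known error variance, and the tuning uses $s$, $m$ and $\gamma$. The lower bounds use dense source coefficients and $n_k\le p/2$. If the sources are sparse or large enough for their coefficients to be estimated, faster rates may be possible. We have not determined those rates, nor the exact rates when Condition 2 fails.

\clearpage
\begin{center}
{\Large\bf Supplements to ``Minimax Rates For The Oracles Of\\[3pt] Residual Importance Weighted Transfer Learning''}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Sections S.1--S.3 prove the results of Sections \ref{sec:lower}--\ref{sec:flag}. We use four standard facts under Conditions 1 and 3.
\begin{enumerate}[(F1)]
\item In source $k$, the density $f_\eta$ of $\eta$ is at most $C/D_k$ everywhere and at least $c/D_k$ on $[-2M,2M]$.
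\item In source $k$, every $v\in\R^p$ has a decomposition
\[
x^\top v=a_k(v)\eta+\sigma_k(v)g,\qquad\sigma_k(v)\ge0,
\]
where $g\sim N(0,1)$ is independent of $(\eta,\epsilon)$. Since $a_k^2d_k^2+\sigma_k^2=v^\top\Sigma^{(k)}v$ and $d_k\ge1$, both $|a_k(v)|$ and $\sigma_k(v)$ are at most $\sqrt\Lambda\|v\|$.
\item With probability at least $0.99$, $\|\tilde\beta-\bz\|^2\le CL/n_0\le C/(C_0\log p)$ \citep{BRT,RWY}.
\item Let $\xi_i\in\R^p$ be independent and let $\nu\ge\log p$. Suppose that $\sum_i\E|\xi_{ij}|^l\le l!\,C^l\nu$ for every coordinate $j$ and integer $l\ge2$. Then $\|\sum_i(\xi_i-\E\xi_i)\|_\infty\lesssim\sqrt{\nu\log p}$, both in expectation and with probability at least $1-1/p$. This is Bernstein's inequality \citep[Theorem 2.10]{BLM} with a union bound.
\end{enumerate}

\section{Proofs in Section \ref{sec:lower}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

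\subsection{Proof of Lemma \ref{lem:mod}}
$(i)$ The law of $Y$ does not depend on $z$. Given $Y$, we have $G\sim N(\bar G,v)$ with $v=\tau^2/(1+\tau^2)\in[1/17,1]$. The conditional mean $\bar G\sim N(\zeta,\tau^2v)$ has density at most $C/\tau$. Put
\[
\Psi(u)=\Pb\{|N(u,v)|\le M\},\qquad\Psi_z(u)=\Psi(u-z).
\]
Given $Y$, the flag has success probability $(1-\gamma)/2+\gamma\Psi_z(\bar G)$. It suffices to bound the Lebesgue integral, over the value of $\bar G$, of the Bernoulli divergence by $C\gamma^2z^2$. Note that
\[
\int(\Psi_z-\Psi)^2\le z^2\int(\Psi')^2\le Cz^2 .
\]

If $\gamma\le1/2$, both success probabilities lie in $[1/4,3/4]$. The divergence is then at most $C\gamma^2(\Psi_z-\Psi)^2$, as required.

If $\gamma>1/2$, data processing reduces the claim to $\gamma=1$. The function $\Psi/(2M)$ is the density of a uniform variable on $[-M,M]$ plus an independent $N(0,v)$ variable. Data processing therefore gives $\int\Psi_z\log(\Psi_z/\Psi)\le Mz^2/v$. For the other term of the divergence,
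\[
(1-\Psi_z)\log\frac{1-\Psi_z}{1-\Psi}\le(\Psi-\Psi_z)+\frac{(\Psi-\Psi_z)^2}{1-\Psi}.
\]
The first summand integrates to zero, and $1-\Psi\ge1-\Psi(0)\ge c$. This proves $(i)$.

$(ii)$ Use the same $(G,\epsilon)$ under $z$ and $z'$. Let $S,S'$ be the two selection indicators and $\theta=|z-z'|$. Given $\epsilon$, the event $S\ne S'$ confines $G$ to a set of measure at most $4\theta$. So it has probability at most $C\theta/\tau$. For (S) and (U), the outputs coincide outside this event.

$(iii)$ Keep the same coupling. The outputs coincide when $S=S'=0$, so the total variation is at most $C/\tau$. This settles $\theta>1$.

Let $0<\theta\le1$. The event $S\ne S'$ now forces $|G-z|\le M+1$, and so has probability at most $4\bar f\theta$. At this cost we use $S$ in both experiments. On $S=1$, the weights are equivalent to
\[
\epsilon^2-(Y-z)^2\qquad\text{and}\qquad\epsilon^2-(Y-z')^2 .
\]
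For fixed $Y=y$ with $|y-z|\le A$, these differ by a deterministic shift of size at most $(2A+1)\theta$. The subprobability density of $(Y,\epsilon^2)$ on $S=1$ is
\[
\rho_y(w)=\frac{g_y(\sqrt w)+g_y(-\sqrt w)}{2\sqrt w}\,\I(w>0),\qquad
g_y(u)=f_G(y-u)\varphi(u)\I(|y-u-z|\le M).
\]
The function $g_y$ is unimodal and bounded by $\bar f$. Hence $\rho_y(w)\I(w\le\theta)$ has integral at most $2\bar f\sqrt\theta$. The remaining function $\rho_y(w)\I(w>\theta)$ has variation at most $C\bar f/\sqrt\theta$ on $\R$.

Shifting a function by $a$ changes it in $L_1$ by at most $|a|$ times its variation. The shift above therefore changes $\rho_y$ by at most $C\bar f\sqrt\theta$ in $L_1$. Integrating over $|y-z|\le A$ proves the local bound, and $\bar f\le1/\tau$ gives the global one. \qed

\subsection{Proof of Lemma \ref{lem:info}}
For $u\ge1$ we have $u\log u\le(u-1)(1+\log u)$, while $u\log u\le0$ for $u\le1$. Hence
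\begin{equation}\label{kltv}
P\le aQ\quad\Longrightarrow\quad\KL(P\|Q)\le(1+\log a)\,\TV(P,Q).
\end{equation}
Let $Z_l=\lfloor2^lZ/t\rfloor$. For large $l$ this determines $Z$, so
\[
I(Z;O)=I(Z_0;O)+\sum_{l\ge0}I(Z_{l+1};O\mid Z_l).
\]

Given $Z_l$, the variable $Z_{l+1}$ takes at most two values, with probabilities $w_1,w_2$. The corresponding laws of $O$ are mixtures of $P_z$ over one interval of length $2^{-l}t$. Each is therefore within $H(2^{-l}t)^\alpha$ of their weighted average in total variation. By \eqref{kltv}, the conditional information is at most
\[
\sum_{j=1}^2w_j\{1+\log(1/w_j)\}H(2^{-l}t)^\alpha\le(1+\log2)H(2^{-l}t)^\alpha .
\]
These terms sum to at most $CHt^\alpha$.

For $j\in\mathbb Z$, let $P^{(j)}$ be the law of $O$ given $Z_0=j$, or $P_{jt}$ if this event is null. Put $Q=\frac13\sum_j2^{-|j|}P^{(j)}$. Then $P^{(j)}\le3\cdot2^{|j|}Q$ and
\[
\TV(P^{(j)},Q)\le\tfrac13\sum_l2^{-|l|}Ht^\alpha(1+|j|+|l|)\le CHt^\alpha(1+|j|).
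\]
By \eqref{kltv}, $I(Z_0;O)\le\E\,\KL(P^{(Z_0)}\|Q)\le CHt^\alpha\E(1+|Z_0|)^2$. Since $|Z_0|\le1+|Z|/t$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The upper bounds follow from (F3) and Theorems \ref{thm:lp} and \ref{thm:flag}, by using whichever estimator has the smaller bound. When $m<C_1L$, the LASSO suffices for (S), (U) and (W). We prove the lower bounds with all $\Sigma^{(k)}$ equal to the identity. Terms $o(1)$ tend to zero uniformly as $p\to\infty$.

\textit{\textbf{Step 1.} The prior.}
Let $p_1=\lfloor p/4\rfloor$, $p_2=p-p_1$ and $0<t\le1/4$. By \citet[Lemma 4.10]{Massart}, there are $N$ vectors in $\{0,1\}^{p_1}$ with $s$ ones, pairwise Hamming distances at least $s/2$, and $\log N\ge cs\log(p_1/s)\ge c'L$. Rescaling gives $s$-sparse vectors $\beta_1,\dots,\beta_N$ on the first $p_1$ coordinates, with norm $t$ and pairwise distances at least $t/\sqrt2$. Let $\bz=\beta_J$ with $J$ uniform.

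Independently, let each $\beta^{(k)}$ vanish on the first $p_1$ coordinates and have independent $N(0,4D_k^2/p_2)$ entries on the others. Since $K\le p^\Lambda$, Gaussian tail bounds show that with probability $1-o(1)$, for all $k\ge1$,
\[
3D_k^2\le\|\beta^{(k)}\|^2\le5D_k^2,\qquad\|\beta^{(k)}\|_\infty\le CD_k\sqrt{\log p/p}.
\]
On this event $d_k^2=\|\beta^{(k)}\|^2+t^2\in[D_k^2,9D_k^2]$. For $v\in\cC$, using $s\le\sqrt p$,
\[
|v^\top\delta^{(k)}|/d_k\le(C\sqrt{s\log p/p}+t)\|v\|\le\|v\|/2 .
\]
So $\var(v^\top x\mid\eta)\ge3\|v\|^2/4$ in every source. This gives Condition 2, and also the eigenvalue requirement of Condition 4. Thus the prior gives mass $1-o(1)$ to $\Theta$. We work with the unconditioned prior and subtract this error at the end.

\textit{\textbf{Step 2.} Reduction to independent observations.}
Let $X$ denote all the designs, and let $X_k'$ consist of the last $p_2$ columns of the design of source $k$. The responses and the oracle's output depend on $\beta^{(k)}$ only through $G^{(k)}=((x_i^{(k)})^\top\beta^{(k)})_{i\le n_k}$. Given $X$,
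\[
G^{(k)}\sim N\big(0,\,4D_k^2X_k'X_k'^\top/p_2\big).
\]
The least singular value of $X_k'$ is at least $\sqrt{p_2}-\sqrt{n_k}-u$ with probability at least $1-\exp(-u^2/2)$ \citep[Theorem II.13]{DS}. As $n_k/p_2\le2/3$, there is an event $\mathcal E$ of probability $1-o(1)$ on which all these singular values exceed $\sqrt{p_2}/8$.

On $\mathcal E$, the covariance of $G^{(k)}$ dominates $\tau_k^2$ times the identity, where $\tau_k=D_k/4$. We may therefore generate $G^{(k)}$ as a centered Gaussian vector $\zeta^{(k)}$ plus independent $N(0,\tau_k^2)$ entries. Reveal $\zeta=(\zeta^{(k)})_k$ to the statistician. The pair $(X,\zeta)$ is independent of $J$. Given $(X,\zeta,J)$, the observations are independent, and each source observation has the law $P_z$ of Lemma \ref{lem:mod} with $z=x_i^\top\beta_J$ and $\tau=\tau_k$.

\textit{\textbf{Step 3.} Fano's inequality.}
Fix $(X,\zeta)$ in $\mathcal E$. By conditional independence, the information $I_{X,\zeta}$ between $J$ and all observations is at most the sum of the individual informations.

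A target observation contributes at most $\E_J(x_i^\top\beta_J)^2/2$. With no oracle, a source observation contributes nothing. Under (F), it contributes at most $\E_J\KL(P_{x_i^\top\beta_J}\|P_0)$, which is bounded by Lemma \ref{lem:mod}$(i)$. In the other cases, apply Lemma \ref{lem:info} with $H=C/D_k$. Since $\E(x_i^\top\beta_J)^2=t^2$,
\[
\E\{I_{X,\zeta}\,\I(\mathcal E)\}\le\frac{n_0t^2}2+
\begin{cases}0&\text{with no oracle},\\ C\gamma^2mt^2&\text{for (F)},\\ Cmt^\alpha&\text{for (S), (U), (W)}.\end{cases}
\]
Let $t^2$ be a small constant times the asserted rate. Then $t\le1/4$, and the right side is at most $(\log N)/8$.

Fano's inequality, applied conditionally and then averaged, shows that any guess of $J$ is wrong with probability at least $7/8-o(1)$. An estimate within $t/3$ of $\bz$ identifies $J$. By Step 1, every estimator therefore has error greater than $t/3$ with probability at least $1/2$ at some point of $\Theta$. \qed

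\subsection{Proof of Proposition \ref{prop:needle}}
Write $D=D_1$, take identity covariances, and let $\mathbf e$ be the first coordinate vector. We compare $\bz=0$ with $\bz=t\mathbf e$, where
\[
t=c\,(n_0^{-1/2}\wedge D^3/n_1^2).
\]
Under both hypotheses, let $\beta^{(1)}$ be $2D\mathbf e$ plus a vector with independent $N(0,4/p_2)$ entries on the last $p_2$ coordinates. With probability $1-o(1)$ this vector has squared norm at most $5$, and then Condition 1 holds.

Apply Step 2 above to the dense part. On $\mathcal E$, the source observations become independent, with $G_i\sim N(2Dx_{i1}+\zeta_i,1/16)$ and with $z=0$ or $z=tx_{i1}$. The variable $x_{i1}$ is independent of $(\zeta_i,\mathcal E)$, and $\E\{\zeta_i^2\I(\mathcal E)\}\le4$. Condition 3 gives $\max_i|tx_{i1}|\le1$ with probability $1-o(1)$.

By Lemma \ref{lem:mod}$(iii)$, observation $i$ then contributes total variation at most
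\[
C|tx_{i1}|^{1/2}F(2Dx_{i1}+\zeta_i),\qquad F(u)=\sup_{|w|\le M+1}4\varphi\{4(w-u)\}.
\]
Substitute $u=2Dx_{i1}+\zeta_i$ in the integral over $x_{i1}$. The expectation of this contribution on $\mathcal E$ is at most
\[
Ct^{1/2}D^{-3/2}\int F(u)\,\E\{|u-\zeta_i|^{1/2}\I(\mathcal E)\}\,du\le Ct^{1/2}D^{-3/2}.
\]
The target contributes at most $t\sqrt{n_0}/2$ by Pinsker's inequality. The total variation between the two mixtures is thus at most
\[
t\sqrt{n_0}/2+Cn_1t^{1/2}D^{-3/2}+o(1),
\]
which is below $0.1$ for small $c$. Every test then has average error at least $0.45$. Removing the prior mass outside Condition 1 leaves probability at least $0.4$ of an estimation error of at least $t/2$. \qed

\section{Proofs in Section \ref{sec:lp}}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

\subsection{Proof of Theorem \ref{thm:lp}}
Condition on a target sample for which (F3) holds, and put $\tilde\Delta=\tilde\beta-\bz$. Let $\varrho=C_1L/m\le1$. In Steps 1--3, the constants do not depend on $c_1$ or $C_1$. Define
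\[
|v|_*=\sum_k\pi_k\{|a_k(v)|+\sigma_k(v)\}.
\]
For $v\in\cC$, Condition 2 and (F2) give $\kappa\|v\|^2\le\sum_k\pi_k(M^2a_k^2+\sigma_k^2)\le C\|v\|\,|v|_*$. Hence
\begin{equation}\label{star}
|v|_*\ge c\|v\|,\qquad v\in\cC .
\end{equation}

\textit{\textbf{Step 1.} Nearly active constraints.}
There are at most $p^\Lambda$ source observations. For $C_0$ large, a Gaussian union bound gives $\max_i|\tilde r_i-r_i|\le c_*$ with probability at least $0.99$. On this event $\bz$ is feasible. This is immediate for (S) and (U). For (W), $\tilde r_i\ge c_*$ implies $r_i\ge0$, and then $r_i\ge(r_i^2-\epsilon_i^2)_+^{1/2}=\ell_i$.

Let $\cN$ be the set of source observations satisfying
\[
\begin{array}{lll}
\text{(S)}&M/2\le\eta\le M,&-A\le r\le-A+c_*\varrho;\\
\text{(U)}&-M\le\eta\le-M+c_*\varrho,\quad&-A\le\epsilon\le0;\\
\text{(W)}&3c_*\le\eta\le4c_*,&-c_*\varrho\le\epsilon\le0.
\end{array}
\]
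Membership depends only on $(\eta,\epsilon)$, and by (F1) it has probability of order $\varrho/D_k$. Members of $\cN$ are selected and satisfy $c_*\le\varsigma\eta\le M$. On the event above, they also satisfy
\begin{equation}\label{slack}
r_i-\ell_i\le c_*\varrho^{1/\alpha}.
\end{equation}
For (S) and (U), the slack equals $r+A$ and $\eta+M$ respectively. For (W), we have $r\ge2c_*$, so $\tilde r\ge c_*$ and the slack equals $\epsilon^2/(r+\ell)\le c_*\varrho^2$.

\textit{\textbf{Step 2.} A population inequality.}
Define
\[
Z=\frac\varsigma m\sum_{i\in\mathcal J}\tilde r_ix_i,\qquad
\hat Q(v)=\frac1{m\varrho}\sum_{i\in\cN}(x_i^\top v)_+ .
\]
We claim that
\begin{equation}\label{pop}
(\E Z)^\top v\le C\,\E\hat Q(v)-c|v|_*\qquad\text{for all }v\in\R^p .
\end{equation}

Let $S$ be the selection indicator in source $k$, and let $w_k=D_k\E(Sr\eta)$. Then $w_k\asymp1$. For (U), this follows from $\E(Sr\eta)=\E(S\eta^2)$ and (F1). For (S) and (W), it follows from (F1), because
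\[
\E\{r\I(|r|\le A)\mid\eta\}=\int_0^Au\{\varphi(u-\eta)-\varphi(u+\eta)\}\,du
\]
is a fixed continuous function with the same sign as $\eta$.

Write $u_k=\varsigma a_k(v)$ and $\sigma_k=\sigma_k(v)$. Since $\tilde r=r-x^\top\tilde\Delta$, (F2) and the Cauchy--Schwarz inequality give
\begin{equation}\label{EZ}
(\E Z)^\top v\le\sum_k\pi_kw_ku_k+C\|\tilde\Delta\|\,|v|_* .
\end{equation}
Let $Q_k$ be the mean of $(x^\top v)_+$ in source $k$ given membership of $\cN$. Then $\E\hat Q(v)\ge c\sum_k\pi_kQ_k$. We have $x^\top v=u_k\varsigma\eta+\sigma_kg$ with $\varsigma\eta\in[c_*,M]$ on $\cN$. Jensen's inequality and the Lipschitz property of the positive part give, respectively,
\[
Q_k\ge c_*(u_k)_+,\qquad Q_k\ge\sigma_k/\sqrt{2\pi}-M|u_k| .
\]
The first yields $w_ku_k=2w_k(u_k)_+-w_k|u_k|\le CQ_k-c|u_k|$. The second yields $|u_k|\ge c(|u_k|+\sigma_k)-CQ_k$. Together,
\[
w_ku_k\le CQ_k-c(|u_k|+\sigma_k).
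\]
Insert this in \eqref{EZ}. The last term there is absorbed when $C_0$ is large, which proves \eqref{pop}.

\textit{\textbf{Step 3.} Concentration.}
Given $(\eta,\epsilon)$ in the selection region, $\tilde r$ and the coordinates of $x$ are Gaussian with bounded means and variances. So (F4) with $\nu=m$ gives $\E\|Z-\E Z\|_\infty\le C\sqrt{\log p/m}$.

Let $\iota_i$ be independent random signs. Symmetrization, the contraction inequality \citep[Theorem 4.12]{LT}, and (F4) with $\nu=m\varrho$ give
\[
\E\sup_{\|v\|_1\le1}|\hat Q(v)-\E\hat Q(v)|\le\frac4{m\varrho}\,\E\Big\|\sum_{i\in\cN}\iota_ix_i\Big\|_\infty\le C\sqrt{\frac{\log p}{m\varrho}} .
\]
Both bounds are at most $C/\sqrt{C_1s}$. Also $\E|\cN|\le Cm\varrho$. By Markov's inequality, \eqref{pop} and positive homogeneity, with probability at least $0.97$ we have $|\cN|\le Cm\varrho$ and
\begin{equation}\label{emp}
Z^\top v\le C\hat Q(v)-c|v|_*+\frac C{\sqrt{C_1s}}\|v\|_1\qquad\text{for all }v .
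\end{equation}

\textit{\textbf{Step 4.} Conclusion.}
The events above hold together with probability at least $0.9$. Let $b=\bz+\Delta$ be feasible, with objective no larger than that of $\bz$. Feasibility gives $x_i^\top\Delta\le r_i-\ell_i$, so $\hat Q(\Delta)\le C\varrho^{1/\alpha}$ by \eqref{slack}. Comparing objectives gives $\lambda(\|b\|_1-\|\bz\|_1)\le Z^\top\Delta$. Sparsity gives
\begin{equation}\label{l1}
\|b\|_1-\|\bz\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\| .
\end{equation}
Once $c_1$ is fixed, take $C_1$ so large that the last term of \eqref{emp} is at most $\lambda\|v\|_1/4$. Then
\[
c|\Delta|_*+\tfrac34\lambda\|\Delta\|_1\le C\varrho^{1/\alpha}+2c_1\|\Delta\| .
\]
If $\Delta\notin\cC$, the second term on the left is at least $3c_1\|\Delta\|$. If $\Delta\in\cC$, so is the first term, by \eqref{star}, provided $c_1$ is small. In both cases $\|\Delta\|\le C\varrho^{1/\alpha}/c_1$.

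The set of such $b$ is closed and bounded, and contains $\bz$. A solution therefore exists, and every solution obeys this bound. \qed

\section{Proofs in Section \ref{sec:flag}}
\setcounter{equation}{0}\renewcommand{\theequation}{C.\arabic{equation}}

\subsection{Proof of Proposition \ref{prop:stein}}
Stein's identity states that $\E\{\xi F(\Xi)\}=\sum_j\cov(\xi,\Xi_j)\E\,\partial_jF(\Xi)$. It holds for centered jointly Gaussian $(\xi,\Xi)$ and smooth $F$ which, with its gradient, grows at most polynomially. We also apply it with a factor $q(\eta)$ of bounded variation, reading $q'$ as a measure. This follows by mollifying $q$, because the functions $u\mapsto f_\eta(u)\E(\,\cdot\mid\eta=u)$ that occur are bounded and continuous.

Let $q(\eta)$ be the flag probability, $\mu=\eta-x^\top\Delta$ and $e=\mu+\epsilon$. By (F2), $\mu=(1-a)\eta-\sigma g$ with $|a|,\sigma\le1/2$. Hence $\var(e)$, $\var(\mu)$ and $\cov(e,\eta)$ are all of order $D_k^2$. With $H=\E h'(e)$, Stein's identity gives
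\begin{equation}\label{second}
\E\{eh(e)\}=H\var(e),\qquad\E\{xh(e)\}=H\cov(x,e).
\end{equation}
Since $\var(e)\ge1$, we have $\E\{e^2/(1+e^2)\}\asymp1$. Therefore $H\asymp D_k^{-2}$.

\textit{The statistic \eqref{U}.} The two observations are independent, so \eqref{second} gives
\[
\E U(b)=H\big[\var(e)\E\{qx\psi'(e)\}+\cov(x,e)\E\{q\psi(e)\}-\E\{e\,qx\psi(e)\}\big].
\]
Apply Stein's identity to the last term with $\xi=e$. The first two terms cancel, leaving
\[
\E U(b)=-H\cov(e,\eta)\,\E\{q'(\eta)x\psi(e)\}.
\]
The measure $q'$ has mass $\gamma$ at $-M$ and $-\gamma$ at $M$. The function $\psi$ is even, and $(x,\epsilon)$ has a symmetric law. Consequently
\[
\E U(b)=2\gamma H\cov(e,\eta)f_\eta(M)\,\E\{x\bar\psi(M-x^\top\Delta)\mid\eta=M\},
\]
where completing the square gives
\[
\bar\psi(u)=\E\psi(u+\epsilon)=2^{-1/2}(u^2-M^2)\exp(-u^2/4).
\]
We have $\bar\psi(M)=0$ and $\bar\psi'(M)>0$, and $\bar\psi''$ is bounded. Also, by (F2), $\E\{|x^\top v|(x^\top\Delta)^2\mid\eta=M\}\le C\|\Delta\|^2$ for unit vectors $v$. By Taylor's formula, the conditional expectation is within $C\|\Delta\|^2$ of $-\bar\psi'(M)V_k\Delta$. The scalar in front of it is of order $\gamma/D_k$ by (F1). This proves the claim.

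\textit{The statistic \eqref{Ustar}.} Let $\bar\chi(u)=\E\chi(u+\epsilon)=2^{-3/2}u\exp(-u^2/4)$. Stein's identity in $\epsilon$ gives $\E\{e\chi(e)-\chi'(e)\mid x\}=\mu\bar\chi(\mu)$. By \eqref{second}, $\E\{eh(e)-h'(e)\}=H\var(\mu)$. Thus
\[
\E U(b)=H\var(\mu)\,\E\{q(\eta)\bar\chi(\mu)x^\perp\},\qquad
x^\perp=x-\frac{\cov(x,\mu)}{\var(\mu)}\,\mu .
\]
Here $\cov(x^\perp,\mu)=0$ and $\cov(x^\perp,\eta)=\cov(x\mid\mu)\Delta$. Stein's identity in $x^\perp$, together with symmetry, gives
\[
\E U(b)=-\vartheta_k\cov(x\mid\mu)\Delta,\qquad
\vartheta_k=2H\var(\mu)\int_{(0,\infty)}f_\eta(u)\,\E\{\bar\chi(\mu)\mid\eta=u\}\,d(-q_k)(u).
\]

Given $\eta=u>0$, the variable $\mu$ is Gaussian with positive mean $(1-a)u$. As $\bar\chi$ is bounded, odd and positive on $(0,\infty)$, the conditional expectation is bounded and positive. By compactness, it is at least $c$ when $u\in[M/2,2M]$ and $|a|,\sigma\le1/2$. Condition 4 and (F1) now give $\vartheta_k\asymp\gamma/D_k$.

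Finally, write $\Sigma=\Sigma^{(k)}$. The matrices $\cov(x\mid\mu)$ and $V_k$ have the form $\Sigma-\Sigma^{1/2}\Pi\Sigma^{1/2}$, where $\Pi$ projects on $\Sigma^{1/2}(\delta^{(k)}-\Delta)$ and on $\Sigma^{1/2}\delta^{(k)}$ respectively. Since $d_k\ge1$, they differ by at most $C\|\Delta\|$ in operator norm. \qed

\subsection{Proof of Theorem \ref{thm:flag}}
In both cases $V_k$ is positive semidefinite with bounded operator norm, and $\sum_k\pi_kv^\top V_kv\ge\kappa\|v\|^2$ on $\cC$. For \eqref{Ustar}, this is Condition 4. For \eqref{U}, it follows from Condition 2, since $v^\top V_kv=M^2a_k(v)^2+\sigma_k(v)^2$.

The $\varpi_j$ increase geometrically. Maximality of $j_*$ therefore gives $\varpi_{j_*}\ge c$, and $m\le p^\Lambda$ bounds $j_*$:
\begin{equation}\label{end}
R_{j_*}^2\le CL/(\gamma^2m),\qquad j_*\le C\log p .
\end{equation}
We take $R_0\le1$, so that $m\varpi_j\ge C_2L$. The constants are chosen in the order $c_2,\varepsilon,R_0,C_2,C_0$.

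\textit{\textbf{Step 1.} The batches.}
In sums over a batch, $k$ denotes the source of the pair. We claim that, with probability at least $1-2/p$,
\begin{equation}\label{batch}
\frac1{m\varpi_j}\sum_{\text{batch }j}\frac1{D_k}\le1,\qquad
\frac1{m\varpi_j}\sum_{\text{batch }j}\frac{v^\top V_kv}{D_k}\ge\frac\kappa4\|v\|^2\quad(v\in\cC).
\end{equation}
Since $n_k/3\le\lfloor n_k/2\rfloor\le n_k/2$, the two expectations are at most $1/2$ and at least $\kappa\|v\|^2/3$.

Before normalization, the scalar sum and the matrix sum have independent bounded summands, with variance parameter at most $Cm\varpi_j$. The matrix Bernstein inequality \citep[Theorem 1.4]{Tropp} bounds the probability of a deviation $u$ in operator norm by $2p\exp\{-cu^2/(m\varpi_j+u)\}$. So each normalized deviation is at most $C\sqrt{\log p/(m\varpi_j)}\le C/\sqrt{C_2}$ with probability at least $1-1/p$. This proves the claim for large $C_2$.

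Condition on an assignment satisfying \eqref{batch} for all $j<j_*$. The batches are then independent, and $b_j$ is independent of batch $j$.

\textit{\textbf{Step 2.} One update.}
Let $\Delta_j=b_j-\bz$ and suppose that $\sqrt\Lambda\|\Delta_j\|\le1/2$. Write the vector to be thresholded as $\bz+w_j+\xi_j$, where $\bz+w_j$ is its conditional mean given $b_j$. Proposition \ref{prop:stein} and \eqref{batch} give
\[
\|w_j-(\Delta_j-\Gamma_j\Delta_j)\|\le C\|\Delta_j\|^2,\qquad
\Gamma_j=\frac{c_2}{\gamma m\varpi_j}\sum_{\text{batch }j}\vartheta_kV_k .
\]
Choose $c_2$ so that the eigenvalues of $\Gamma_j$ lie in $[0,1]$. By \eqref{batch}, there is a constant $\varepsilon\in(0,1/6]$ with $v^\top\Gamma_jv\ge6\varepsilon\|v\|^2$ on $\cC$. Since $\|v-\Gamma_jv\|^2\le\|v\|^2-v^\top\Gamma_jv$,
\begin{equation}\label{contract}
\|v-\Gamma_jv\|\le\|v\|\quad(v\in\R^p),\qquad\|v-\Gamma_jv\|\le(1-3\varepsilon)\|v\|\quad(v\in\cC).
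\end{equation}

For either statistic, coordinate $l$ satisfies $|U_l|\le C(|x_{1l}|+|x_{2l}|)\exp(-e_1^2/4)$. The density of $e_1$ is at most $C/D_k$. Also $x_{1l}$ is a bounded multiple of $e_1$ plus an independent centered Gaussian variable of bounded variance. It follows that $\E|U_l|^a\le a!\,C^a/D_k$ for integers $a\ge2$. By \eqref{batch} and (F4) with $\nu=m\varpi_j$, with conditional probability at least $1-1/p$,
\begin{equation}\label{noise}
\|\xi_j\|_\infty\le\frac C\gamma\sqrt{\frac{\log p}{m\varpi_j}}=\frac{CR_j}{\sqrt{C_2s}}\le\frac{\lambda_j}4,
\end{equation}
provided $C_2$ is large.

\textit{\textbf{Step 3.} Induction.}
We show that for each $j\le j_*$,
\begin{equation}\label{ind}
\|\Delta_j\|\le R_j,\qquad\text{or else}\qquad\Delta_j\in\cC\ \text{ and }\ \|\Delta_j\|\le R_j/(1-3\varepsilon).
\end{equation}
For $j=0$ this follows from (F3) when $C_0$ is large.

Assume \eqref{ind} for some $j<j_*$. Then $\|\Delta_j\|\le2R_j$, so Step 2 applies if $R_0$ is small. By \eqref{contract}, again for small $R_0$,
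\[
\|w_j\|\le R_j+CR_j^2\le(1+\varepsilon/2)R_j .
\]
The vector $w_j+\xi_j-\Delta_{j+1}$ is a subgradient of $\lambda_j\|\cdot\|_1$ at $b_{j+1}$. Hence
\[
(w_j+\xi_j-\Delta_{j+1})^\top\Delta_{j+1}\ge\lambda_j(\|b_{j+1}\|_1-\|\bz\|_1).
\]
Combining this with \eqref{l1} and \eqref{noise} gives
\[
\|\Delta_{j+1}\|^2+\tfrac34\lambda_j\|\Delta_{j+1}\|_1\le(1+5\varepsilon/2)R_j\|\Delta_{j+1}\| .
\]
If $\Delta_{j+1}\notin\cC$, the second term is at least $3\varepsilon R_j\|\Delta_{j+1}\|$. Then $\|\Delta_{j+1}\|\le(1-\varepsilon/2)R_j=R_{j+1}$. If $\Delta_{j+1}\in\cC$, then $\|\Delta_{j+1}\|\le(1+5\varepsilon/2)R_j\le R_{j+1}/(1-3\varepsilon)$. This proves \eqref{ind} for $j+1$.

The total failure probability is at most $0.01+3j_*/p\le0.1$. Thus $\|\hat\beta-\bz\|\le2R_{j_*}$, and \eqref{end} gives the stated bound. Together with (F3), it gives the rate $L/(n_0+\gamma^2m)$.

For the last assertion, the rule \eqref{flag} is allowed by Condition 4. The prior in the proof of Theorem \ref{thm:main} meets the eigenvalue requirement of that condition with probability $1-o(1)$. The same lower bound therefore applies. \qed

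\end{document}
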